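# Past and Future Languages for non-Markovian Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-Markovian reward is attached to a set of histories, called a behaviour, and is usually specified in temporal logic. The past logic PLTL describes the rewarded histories directly. The future logic \$FLTL describes obligations to pay, and was designed for planning by forward search. Its designers left open whether the two represent the same behaviours. We prove that they do. Every PLTL formula has a reward-normal \$FLTL counterpart on which formula progression never needs to backtrack. In both directions the translation has polynomial nesting depth, and hence singly exponential length without any sharing of subformulae. The same bound holds between PLTL and the finite-trace logic LTLf. In contrast, translating LTLf into reward-normal \$FLTL requires length doubly exponential in the number of subformulae of the input. We also show that reward-normality is PSPACE-complete.

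## 1. Introduction

### 1.1 The Problem

Planners for decision processes with non-Markovian rewards compile a temporal specification of the rewards into an equivalent Markov decision process. The specification language determines which compilations are available. Bacchus, Boutilier, and Grove (1996, 1997) use PLTL. Thiébaux, Gretton, Slaney, Price, and Kabanza (2006) introduce \$FLTL, whose formulae can be progressed during an anytime search. Later work often uses LTLf (De Giacomo & Vardi, 2013) or its extensions (Brafman, De Giacomo, & Patrizi, 2017).

What does a modeller give up by choosing one language over another? Thiébaux et al. (2006, footnote 4) ask whether \$FLTL represents exactly the behaviours of PLTL, and doubt that translation could be practical.

The difficulty lies in three restrictions. \$FLTL has no eventualities. Its reward constant \$ cannot be negated. Finally, a usable formula must be *reward-normal*: it must amount to a fixed list of histories to be rewarded. Even intersecting two behaviours is troublesome. The obvious candidate for rewarding $p\wedge q$ from its two parts is $\Box(p\to\$)\vee\Box(q\to\$)$, and this formula is not reward-normal.

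### 1.2 Existing Approaches

Slaney (2005) proves that reward-normality is decidable and gives constructors for a subclass of the reward-normal formulae. Gretton (2014) finds both PLTL and \$FLTL expressively weak and extends the latter. Brafman et al. (2017) compare the languages without settling their relationship.

Safety properties of linear temporal logic can be written without eventualities (Chang, Manna, & Pnueli, 1992; Cimatti et al., 2022), but these results do not keep a chosen proposition positive. Nor does positivity follow from a general principle, since Lyndon's theorem fails on words (Kuperberg, 2021).

As for cost, De Giacomo et al. (2020) give a triply exponential translation between LTLf and PLTL. Artale et al. (2023a) achieve one exponential for a fragment without 'until'. The closest construction to ours is that of Boker, Lehtinen, and Sickert (2022), who translate cascades of reset automata into future formulae. Their nesting depth is exponential, and their length doubly exponential, in the height of the cascade.

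### 1.3 A New Translation

Our main contribution is a translation of cascades whose nesting depth is *polynomial* in their height and which respects all three restrictions of \$FLTL. It settles the expressiveness question and gives the upper bounds in Table 1.

| From | To | Lower bound | Upper bound |
|---|---|---|---|
| PLTL | reward-normal \$FLTL | $2^{\Omega(n)}$ | $2^{O(n^6)}$ |
| \$FLTL | PLTL | $2^{\Omega(n)}$ | $2^{O(n^6)}$ |
| LTLf | PLTL, and conversely | $2^{\Omega(n)}$ | $2^{O(n^6)}$ |
| LTLf | reward-normal \$FLTL | $2^{2^{\Omega(n)}}$ | $2^{2^{O(n^6)}}$ |

Table 1: Worst-case length of the output, written out in full, for an input with $n$ distinct subformulae.

### 1.4 A New Lower Bound

The first three lower bounds follow from familiar counting arguments. The last is our second contribution. Its proof uses the positivity of \$ to show that doubly exponentially many occurrences of that constant are needed. By this measure, \$FLTL is exponentially closer to the logic of the past than to the other logic of the future.

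### 1.5 Organisation of the Paper

Section 2 fixes the definitions. Section 3 presents the construction on cascades, and Section 4 applies it to the reward languages. Section 5 gives the lower bounds, and Section 6 concludes. Appendix A contains the proofs.

## 2. Background

### 2.1 Behaviours, PLTL and LTLf

Let $\mathcal P$ be the set of propositions in the formula under discussion, and let $S=2^{\mathcal P}$ be the set of states. A *behaviour* is a subset of $S^+$, the nonempty finite sequences of states. For an infinite sequence $\Gamma$, we write $\Gamma_i$ for its state at stage $i$ and $\Gamma(i)$ for $\Gamma_0\ldots\Gamma_i$. A finite sequence $u$ has *cuts* $0,\ldots,|u|$, and $u[i,j)$ denotes $u_i\ldots u_{j-1}$.

The *size* of a formula is its number of distinct subformulae. Its *length* and *depth* are the number of nodes and the height of its syntax tree. Connectives are at most binary, so a formula of depth $d$ has length below $2^{d+1}$. We identify a set $A\subseteq S$ with a propositional formula of depth $O(|\mathcal P|+1)$ describing it.

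PLTL adds two operators to propositional logic. The formula $\ominus\varphi$ holds at $i$ if $i>0$ and $\varphi$ holds at $i-1$. The formula $\varphi\,\mathsf S\,\psi$ holds at $i$ if $\psi$ holds at some $j\le i$ and $\varphi$ holds at $j+1,\ldots,i$. A formula represents the sequences at whose last stage it holds. These behaviours are exactly the star-free ones (Lichtenstein, Pnueli, & Zuck, 1985).

LTLf is the mirror image of PLTL. It has strong next $\bigcirc$ and strong until $\mathsf U^s$, and is evaluated at the first stage of a finite sequence.

### 2.2 \$FLTL

We recall the definitions of Thiébaux et al. (2006). Formulae are built from $p,\neg p,\top,\bot,\$$ using $\wedge,\vee,\bigcirc$ and weak until $\mathsf U$, with $\Box f\equiv f\,\mathsf U\,\bot$. They are evaluated on pairs $(\Gamma,E)$, where $\Gamma$ is infinite and $E$ is the set of stages at which the reward is *withheld*. The constant \$ holds at $i$ iff $i\notin E$. The formula $f\,\mathsf U\,g$ fails at $i$ iff, for some $j\ge i$, $f$ fails at $j$ and $g$ fails at all of $i,\ldots,j$. A formula holds on a pair if it holds at stage 0.

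A behaviour $B$ *satisfies* $f$ if $f$ holds on $(\Gamma,\{i\mid\Gamma(i)\notin B\})$ for every $\Gamma$. The behaviour $B_f$ represented by $f$ is the intersection of all behaviours satisfying $f$.

**Definition 1** *$f$ is* reward-normal *if, for all $\Gamma$ and $E$, $f$ holds on $(\Gamma,E)$ exactly when no $i\in E$ has $\Gamma(i)\in B_f$.*

**Proposition 1** *(a) If $f$ fails at a stage of $(\Gamma,E)$, it fails there for every superset of $E$ and for some finite subset of $E$. (b) If $f$ fails on some $(\Gamma,\emptyset)$, then $B_f=S^+$. Otherwise, $w\in B_f$ iff $f$ fails on $(w\Delta,\{|w|-1\})$ for some infinite $\Delta$.*

**Proof:** See Appendix A. □

The *progression* $\mathrm{Prog}(b,s,f)$ evaluates literals in state $s$, giving \$ the truth value $b$. It commutes with $\wedge$ and $\vee$, sends $\bigcirc f$ to $f$, and sends $f\,\mathsf U\,g$ to
$$\mathrm{Prog}(b,s,g)\vee(\mathrm{Prog}(b,s,f)\wedge f\,\mathsf U\,g).$$
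Boolean constants are simplified away. If $b$ is the value of \$ at $i$, then $f$ holds at $i$ iff $\mathrm{Prog}(b,\Gamma_i,f)$ holds at $i+1$ (Thiébaux et al., 2006, Property 1).

The *progression algorithm* pays a reward exactly when progressing with $b$ false would give $\bot$. It then progresses with the chosen $b$, and aborts if the result is $\bot$. This can happen even for reward-normal formulae. We call $f$ *progression-safe* if, on every $\Gamma$, the algorithm never aborts and rewards exactly the prefixes in $B_f$.

### 2.3 Cascades

The following automata come from Krohn–Rhodes theory (Krohn & Rhodes, 1965; Maler & Pnueli, 1990).

**Definition 2** *A* cascade *of height $k$ has* settings *$q\in Q=\{0,1\}^k$ and, for each level $r$, a function $m_r:S\times\{0,1\}^{r-1}\to\{0,1,\mathrm{keep}\}$. The* step *$(q,s)$ leaves level $r$ unchanged if $m_r(s,q_1,\ldots,q_{r-1})$ is* keep*. Otherwise it* resets *level $r$ to that value. For a set $Z$ of steps, $L_Z(q,q')$ is the set of finite sequences whose run from $q$ uses only steps in $Z$ and ends in $q'$.*

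A PLTL formula $\varphi$ gives a cascade with one level per temporal subformula, inner ones first. These are essentially the temporal variables of Bacchus et al. (1997). Just before stage $i$ is read, the level of $\ominus\psi$ stores the value of $\psi$ at $i-1$. The level of $\psi\,\mathsf S\,\chi$ stores the value of that formula at $i-1$. Initially all levels are 0.

The current value of any subformula is then determined by the current state and the levels of its own temporal subformulae. The level of $\ominus\psi$ is always reset. That of $\psi\,\mathsf S\,\chi$ is reset to 1 if $\chi$ holds, reset to 0 if neither argument holds, and kept otherwise. Write $*$ for the set of all steps and $\mathbf 0$ for the zero setting. There are thus sets $A_q\subseteq S$ such that $\varphi$ represents
$$\bigcup_{q\in Q} L_*(\mathbf 0,q)\,A_q. \tag{1}$$

A \$FLTL formula gives a cascade that reads from right to left. The *type* of a stage is the set of subformulae true there. It is determined by the state, the value of \$, and the type of the next stage. We use one level per subformula. The level of $f\,\mathsf U\,g$ is kept when $f$ holds and $g$ fails, and in every other case a level is reset.

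## 3. Describing Runs by Shallow Routes

### 3.1 Language and Semantics

We use an intermediate language of programs in the style of dynamic logic (Fischer & Ladner, 1979). It is a forward, negation-free relative of Conditional XPath (Marx, 2005).

**Definition 3** Routes *are given by*
$$\pi::=A\mid\varepsilon\mid\pi\cdot\pi\mid\pi+\pi\mid\pi?\mid\mathrm{skip}(\pi)\qquad(A\subseteq S).$$
*In a sequence $u$, a route leads from cuts to cuts. It* succeeds *at $i$ if it leads from $i$ to some cut.*

- *$A$ leads from $i$ to $i+1$ if $u_i\in A$, and $\varepsilon$ leads from $i$ to $i$.*
- *Product is composition and sum is union.*
- *$\pi?$ leads from $i$ to $i$ if $\pi$ succeeds at $i$.*
- *$\mathrm{skip}(\pi)$ leads from $i$ to $j\ge i$ if $\pi$ succeeds at each of $i,\ldots,j-1$.*

*A route* defines *$L$ if, in every finite $u$, it leads from $i$ to $j\ge i$ exactly when $u[i,j)\in L$.*

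A passage from $i$ to $j$ survives any extension of $u$, and a passage in an infinite sequence already exists in some finite prefix. The definition includes the case $j=|u|$. Hence a route defining $L$ can complete all its lookahead before it arrives. This will give progression-safety.

For a \$FLTL formula $f$ and a PLTL formula $\varphi$, define:

| $\pi$ | $[\pi]f$ | $\langle\pi\rangle\varphi$ |
|---|---|---|
| $A$ | $(S\setminus A)\vee\bigcirc f$ | $A\wedge\ominus\varphi$ |
| $\varepsilon$ | $f$ | $\varphi$ |
| $\pi_1\cdot\pi_2$ | $[\pi_1][\pi_2]f$ | $\langle\pi_1\rangle\langle\pi_2\rangle\varphi$ |
| $\pi_1+\pi_2$ | $[\pi_1]f\wedge[\pi_2]f$ | $\langle\pi_1\rangle\varphi\vee\langle\pi_2\rangle\varphi$ |
| $\rho?$ | $[\rho]\bot\vee f$ | $\langle\rho\rangle\top\wedge\varphi$ |
| $\mathrm{skip}(\rho)$ | $f\,\mathsf U\,(f\wedge[\rho]\bot)$ | $(\langle\rho\rangle\top)\,\mathsf S\,\varphi$ |

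By induction, $[\pi]f$ holds at $i$ iff $f$ holds at every $j$ to which $\pi$ leads from $i$. Similarly, in $w_0\ldots w_m$, the formula $\langle\pi\rangle\varphi$ holds at $m-i$ iff $\pi$ leads, in the reversed sequence $w_m\ldots w_1$, from $i$ to some $j$ such that $\varphi$ holds at $m-j$.

Two measures control depth, the *span* and the *guard depth*:

| $\pi$ | $\mathrm{sp}(\pi)$ | $\mathrm{gd}(\pi)$ |
|---|---|---|
| $A$ or $\varepsilon$ | $2$ | $0$ |
| $\pi_1\cdot\pi_2$ | $\mathrm{sp}(\pi_1)+\mathrm{sp}(\pi_2)$ | $\max_i\mathrm{gd}(\pi_i)$ |
| $\pi_1+\pi_2$ | $1+\max_i\mathrm{sp}(\pi_i)$ | $\max_i\mathrm{gd}(\pi_i)$ |
| $\rho?$ or $\mathrm{skip}(\rho)$ | $2$ | $\mathrm{sp}(\rho)+\mathrm{gd}(\rho)$ |

Counting the formulae for sets of states as leaves, another induction gives
$$\mathrm{depth}([\pi]f)\le\mathrm{sp}(\pi)+\max(\mathrm{gd}(\pi),\mathrm{depth}(f)), \tag{2}$$
and likewise for $\langle\pi\rangle\varphi$. Spans add along a product, whereas guard depths do not.

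### 3.2 Hops

The natural way to describe a run is to split it at the last reset of level 1 and recurse on both parts. This doubles the span at each level. We instead cross the first part in a few *hops*, whose endpoints can be recognised by lookahead. Only the remainder then needs a recursive call outside a guard.

Fix a cascade of height $k\ge1$, a finite sequence $u$, and a run starting at cut $t$. Put $e_0(t)=t$. Let $e_r(t)$ be the cut just after the first step, at or after $e_{r-1}(t)$, that resets level $r$. If there is no such step, put $e_r(t)=\infty$.

**Lemma 1** *The value $e_r(t)$ does not depend on the setting at $t$. Neither do levels $1,\ldots,r$ of the run from cut $e_r(t)$ onwards. Moreover, $e_r$ is nondecreasing.*

**Proof:** See Appendix A. □

**Definition 4** *For $1\le c\le k$ and $e_c(t)<\infty$, let $\mathrm{hop}_c(t)$ be the least $t'>t$ with $e_c(t')>e_c(t)$.*

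Such a $t'$ exists and is at most $e_c(t)$, because $e_c(t')>t'$ for every $t'$.

**Lemma 2**

*(a) If $t\le t'<\mathrm{hop}_c(t)$, then $\mathrm{hop}_c(t')=\mathrm{hop}_c(t)$.*

*(b) If $\mathrm{hop}_c$ can be applied $c$ times starting at $t$, the result is at least $e_c(t)$.*

*(c) Suppose $e_k(t)=\infty$, and fix a run from $t$. Then at most $k^2$ hops, with varying $c$, lead from $t$ to a cut after which some level is never reset.*

**Proof:** See Appendix A. □

### 3.3 The Construction

A run now splits into three parts: any number of applications of $\mathrm{hop}_k$, at most $k^2$ further hops, and a remainder in which one level is frozen. In the first part, the setting is determined by the last $k$ hops, so a single guarded skip can cover all but those. The third part is a run of a lower cascade.

**Theorem 1** *For every cascade of height $k\ge 1$, every $L_Z(q,q')$ is defined by a route of span $O(k^4)$ and guard depth $O(k^6)$. The route can be constructed effectively.*

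**Proof:** See Appendix A. □

## 4. Translations Between the Reward Languages

### 4.1 From PLTL to \$FLTL

Given a PLTL formula with decomposition (1), let $\pi_q$ be the route that Theorem 1 supplies for $L_*(\mathbf 0,q)$. Our translation is
$$f=\bigwedge_{q\in Q}[\pi_q]\big((S\setminus A_q)\vee\$\big). \tag{3}$$

**Theorem 2** *Every PLTL formula of size $n$ can be translated into a reward-normal, progression-safe \$FLTL formula with the same behaviour, of depth $O(n^6)$ and length $2^{O(n^6)}$.*

**Proof:** See Appendix A. □

Formula (3) is built from \$ by delays, conditions, loops and unions of behaviours. These are close to the constructors of Slaney (2005), listed by Thiébaux et al. (2006, Appendix A). The essential addition is that conditions and loops may have temporal guards.

### 4.2 From \$FLTL to PLTL

The same routes can be read backwards.

**Theorem 3** *Every LTLf formula of size $n$, and every \$FLTL formula of size $n$ whether reward-normal or not, can be translated into a PLTL formula with the same behaviour, of depth $O(n^6)$ and length $2^{O(n^6)}$. The same bounds hold from PLTL to LTLf.*

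**Proof:** See Appendix A. □

**Corollary 1** *For a behaviour $B$, the following are equivalent: $B$ is star-free; $B$ is represented in PLTL; $B$ is represented in \$FLTL; $B$ is represented by a reward-normal, progression-safe \$FLTL formula.*

**Proof:** Combine Theorems 2 and 3 with the characterisation of PLTL in Section 2.1. □

Thus neither insisting on reward-normality nor refusing to backtrack loses any behaviour.

### 4.3 Reward Normality

A modeller writing \$FLTL directly still has to know whether a formula is reward-normal. This is no harder than temporal theorem proving.

**Theorem 4** *A formula $f$ is reward-normal iff the following conditions hold.*

1. *$f$ holds on every $(\Gamma,\emptyset)$.*
2. *If $f$ holds on $(\Gamma,E)$ and $(\Gamma,E')$, it holds on $(\Gamma,E\cup E')$.*
3. *Whether $f$ holds on $(\Gamma,\{i\})$ depends only on $\Gamma(i)$.*

*Deciding reward-normality is PSPACE-complete.*

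**Proof:** See Appendix A. □

## 5. Lower Bounds

### 5.1 Between PLTL and \$FLTL

One exponential is unavoidable in each direction. We adapt the arguments of Etessami, Vardi, and Wilke (2002) and Laroussinie, Markey, and Schnoebelen (2002).

**Theorem 5** *(a) There are PLTL formulae of length $O(n)$ whose reward-normal \$FLTL counterparts have size at least $2^n$. (b) There are reward-normal \$FLTL formulae of length $O(n)$ whose PLTL counterparts have size at least $2^n$.*

**Proof:** See Appendix A. □

The proof of Theorem 3 turns a reward-normal formula into an LTLf formula of linear size. So (b) and its mirror image also give the third lower bound of Table 1. Exponential gaps for that pair of languages are due to Artale et al. (2023b).

### 5.2 From LTLf to \$FLTL

Applying Theorem 3 and then Theorem 2 translates LTLf into reward-normal \$FLTL with length $2^{2^{O(n^6)}}$. Going through the past seems wasteful, but both exponentials are necessary.

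Let a state consist of a *rank* between $0$ and $2^d-1$, written in binary, and two further bits, its *tag* and its *label*. A stage of a finite sequence is a *record* if its rank exceeds that of every later stage. Let $C_d$ contain the sequences in which the label of each record, except the last, equals the tag of the next record. If ranks describe the nesting of tasks, the records are the tasks still open, and $C_d$ requires each to match the request made by its parent.

**Theorem 6** *$C_d$ is represented by an LTLf formula of size $O(d)$. Every reward-normal \$FLTL formula representing $C_d$ has at least $2^{2^d-1}$ occurrences of \$.*

**Proof:** See Appendix A. □

## 6. Conclusion, Related, and Future Work

PLTL and \$FLTL represent the same behaviours, and changing from one to the other costs one exponential in length. The restrictions that suit \$FLTL to forward search therefore affect only its succinctness. Theorem 6 shows how large that effect can be.

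Induction over the levels of a cascade, with formulae describing passages between settings, follows Maler and Pnueli (1990) and Boker et al. (2022). What we add is the hop decomposition, which keeps the depth polynomial, together with control of polarity and lookahead.

Two quantitative questions remain. First, our bounds match in the number of exponentials, but the exponent 6 is unlikely to be optimal, and we do not offer the construction as a practical compiler. Second, the LTLf formulae in Theorem 6 share subformulae heavily. We do not know whether one exponential suffices for that translation when the input is measured by length.

## Appendix A. Proofs of Theorems

Large sums, conjunctions and disjunctions are always arranged as balanced trees. The empty sum of routes is the route $\emptyset$.

### Proposition 1

**Proof:** Part (a) is an induction on $f$. The constant \$ occurs only positively, and the failure of a compound formula is witnessed by finitely many failures of its arguments.

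For (b), a failure on $(\Gamma,\emptyset)$ implies by (a) that no behaviour satisfies $f$, so the intersection is $S^+$. Suppose there is no such failure. By (a), $w\notin B_f$ iff $S^+\setminus\{w\}$ satisfies $f$. That behaviour withholds just stage $|w|-1$ on extensions of $w$, and nothing on other sequences. □

### Lemma 1

**Proof:** Use induction on $r$. Suppose two runs from $t$ have the same $e_{r-1}(t)$ and agree on the levels below $r$ from that cut onwards. From there they reset level $r$ at the same steps and to the same values. This proves the first two claims.

Consequently all values of $e_r$ can be computed on one run from cut 0. On a fixed run, starting the successive searches later cannot make them finish earlier. □

### Lemma 2

**Proof:** (a) Monotonicity and the definition of a hop give $e_c(t')=e_c(t)$, from which the claim follows.

(b) Let $t'=\mathrm{hop}_c(t)$. We claim that
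$$e_{r+1}(t)\le e_r(t')\qquad(0\le r<c).$$
Otherwise $e_r(t)\le e_r(t')<e_{r+1}(t)$. The searches for a reset of level $r+1$ from $e_r(t)$ and from $e_r(t')$ then find the same step. Hence $e_c(t')=e_c(t)$, a contradiction. Applying the claim at successive hops gives
$$e_c(t)\le e_{c-1}(\mathrm{hop}_c(t))\le\cdots\le e_0(\mathrm{hop}_c^{\,c}(t))=\mathrm{hop}_c^{\,c}(t).$$

(c) We show by induction on $c<k$ that $1+\cdots+c$ hops suffice when $e_{c+1}(t)=\infty$. For $c=0$, level 1 is never reset after $t$.

For $c>0$, try to apply $\mathrm{hop}_c$ exactly $c$ times. If this is possible, then by (b) we reach or pass $e_c(t)$, after which level $c+1$ is never reset. Otherwise fewer than $c$ hops lead to some $t'$ with $e_c(t')=\infty$, and the induction hypothesis applies. □

### Theorem 1

**Proof:** By induction on $k$ we construct routes of span at most $H_k$ and guard depth at most $G_k$, for all cascades of height $k$ and all $Z$. For $k=0$ the language has the form $A^*$, which $\mathrm{skip}(A)$ defines. Let $k\ge1$.

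*Step 1: a frozen level.* Suppose no step in $Z$ resets level $r$. Then $L_Z(q,q')$ is empty unless $q_r=q'_r$. If these are equal, substituting the constant $q_r$ for that level gives a cascade of height $k-1$. In both cases the language has a route with bounds $H_{k-1}$ and $G_{k-1}$.

*Step 2: looking ahead across one hop.* Call a factorisation $w=xsy$, with $s\in S$, *$c$-critical* if, computed within $w$,
$$e_c(0)=e_c(|x|)=|w|,\qquad e_c(|x|+1)=\infty.$$
In any finite $u$, we have $\mathrm{hop}_c(t)=t'$ iff a factor starting at $t$ has a $c$-critical factorisation with $|xs|=t'-t$. Indeed, by monotonicity both statements say that $e_c(t)=e_c(t'-1)<e_c(t')$, and the factor is $u[t,e_c(t))$.

Define three languages of sequences having a $c$-critical factorisation:

- $K_c^0$ requires $x$ to be empty;
- $K_c^+$ requires $x$ to be nonempty;
- $K_c^Z(q,q')$ requires $xs\in L_Z(q,q')$.

Each is recognised by a nondeterministic automaton of the following kind. It runs the cascade, from $q$ in the third case and from $\mathbf 0$ otherwise, and guesses the position of $s$. Its *mode* consists of a phase and three counters.

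The phase records whether nothing has been read, a nonempty part of $x$ has been read, or $s$ has been read. The counters $r_0,r_1,r_2$ start at zero and become active at cuts $0$, $|x|$ and $|x|+1$ respectively. An active counter of value $r$ is incremented by a step that resets level $r+1$. No transition is available once $r_0=c$. The automaton accepts when $s$ has been read and $r_0=r_1=c>r_2$. By Lemma 1, this checks criticality. The extra requirement of each language is enforced by restricting the transitions up to and including $s$.

There are $O(k^3)$ modes, and a path changes mode at most $3k+2$ times. The transitions that preserve a given mode form a set of steps which never resets level $r_0+1$, or is empty if $r_0=c$. Step 1 therefore applies to each stretch of constant mode.

List the modes of an accepting path and its settings before and after each change. There are $2^{O(k^2)}$ such lists. Each contributes a product of at most $3k+3$ routes from Step 1 and $3k+2$ sets of states. Their sum defines the language, with span $O(kH_{k-1}+k^2)$ and guard depth at most $G_{k-1}$. We give these routes the names of their languages.

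*Step 3: making one hop.* Put
$$J_c^Z(q,q')=K_c^Z(q,q')?\cdot\mathrm{skip}(K_c^+)\cdot K_c^0?\cdot S.$$
The first test succeeds at $t$ iff $t'=\mathrm{hop}_c(t)$ exists and $u[t,t')\in L_Z(q,q')$. In that case, Lemma 2(a) shows that $K_c^+$ succeeds and $K_c^0$ fails at $t,\ldots,t'-2$, while the reverse holds at $t'-1$. So the route leads to $t'$ and nowhere else. Its span is 8, and its guard depth is at most
$$G'=G_{k-1}+O(kH_{k-1}+k^2).$$

*Step 4: repeating $\mathrm{hop}_k$.* Let $P_n^Z(q,q')$ be the sum, over all intermediate settings, of products of $n$ routes $J_k^Z$ connecting $q$ to $q'$. For $n=0$ it is $\varepsilon$ if $q=q'$, and $\emptyset$ otherwise. Define
$$\rho=\sum_{p,p'}P_k^*(\mathbf 0,p)\cdot P_1^Z(p,p'),$$
$$I(q,q')=\sum_{n<k}P_n^Z(q,q')+\Big(\sum_pP_k^Z(q,p)\Big)?\cdot\mathrm{skip}(\rho)\cdot P_k^*(\mathbf 0,q').$$
Fix $t$, and write $t_n=\mathrm{hop}_k^{\,n}(t)$ whenever this exists. We claim that $I(q,q')$ leads from $t$ to exactly those $t_n$ with $u[t,t_n)\in L_Z(q,q')$.

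Let $q^{(n)}$ be the setting at $t_n$ of the run from $q$ at $t$. We use the following observation.

> If $t_j\le b<t_{j+1}$, then $k$ hops from $b$ lead to $t_{j+k}$, whenever either exists. The run from $\mathbf 0$ at $b$ has setting $q^{(j+k)}$ there.

Its first part is Lemma 2(a). Its second follows from Lemma 1, because $t_{j+k}\ge e_k(b)$ by Lemma 2(b). In particular, $\rho$ succeeds at $b$ iff $t_{j+k+1}$ exists and the run from $q$ uses only steps of $Z$ between $t_{j+k}$ and $t_{j+k+1}$.

The first summand of $I$ accounts exactly for $n<k$. Suppose $n\ge k$ and $u[t,t_n)\in L_Z(q,q')$. The initial test of the second summand succeeds. By the observation, the skip can proceed to $t_{n-k}$, and the last factor then leads to $t_n$.

Conversely, take a passage along the second summand whose skip ends at $b$. A hop from $b$ exists, so $e_k$ is finite at all cuts up to $b$. Hence $t_j\le b<t_{j+1}$ for some $j$. By the observation, the passage ends at $t_{j+k}$ and $q'=q^{(j+k)}$. The initial test shows that the steps up to $t_k$ lie in $Z$. The success of $\rho$ at $t_0,\ldots,t_{j-1}$ shows the same for the remaining steps. This proves the claim.

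The span of $I$ is $O(k^2)$, and its guard depth is at most $G'+O(k^2)$.

*Step 5: assembly.* Let $D(p,p')$ be the sum of all products of at most $k^2$ routes $J_c^Z$, with arbitrary indices $c$, connecting $p$ to $p'$. It has $2^{O(k^3)}$ summands, span $O(k^3)$, and guard depth at most $G'$.

Let $Z_r$ consist of the steps of $Z$ that do not reset level $r$. Let $F(p',q')$ be the sum over $r$ of the routes that Step 1 gives for $L_{Z_r}(p',q')$. Put
$$\pi=\sum_{p,p'}I(q,p)\cdot D(p,p')\cdot F(p',q').$$

Each factor traverses only sequences in the corresponding $L_Z$, so $\pi$ does too. Conversely, let $u[i,j)\in L_Z(q,q')$. Since passages survive extension, we may assume $j=|u|$. Apply $\mathrm{hop}_k$ from $i$ until it is undefined, and then make the hops of Lemma 2(c). These two parts are covered by $I$ and $D$. In the remainder some level is never reset, so it is covered by $F$. Hence $\pi$ defines $L_Z(q,q')$.

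We may therefore take
$$H_k=H_{k-1}+O(k^3),\qquad G_k=G_{k-1}+O(kH_{k-1}+k^2).$$
These give $H_k=O(k^4)$ and $G_k=O(k^6)$. □

### Theorem 2

**Proof:** Let $B$ be the behaviour (1), and let $f$ be formula (3). The route $\pi_q$ leads from 0 to $i$ in $\Gamma$ iff $\Gamma_0\ldots\Gamma_{i-1}\in L_*(\mathbf 0,q)$. So $f$ holds on $(\Gamma,E)$ iff no $i\in E$ has $\Gamma(i)\in B$. It follows that $B_f=B$ and that $f$ is reward-normal. The bounds follow from Theorem 1 and (2), since the height and $|\mathcal P|$ are at most $n$.

For progression-safety, fix $i$ and values of \$ at stages $0,\ldots,i$. Say that $g$ *dies from* $t\le i$ if progressing it through stages $t,\ldots,i$ gives $\bot$. The progression rules imply the following.

- A formula without temporal operators that is false at $t$ dies from $t$.
- A conjunction dies if either argument does, and a disjunction dies if both do.
- $\bigcirc g$ dies from $t<i$ if $g$ dies from $t+1$.
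- $g\,\mathsf U\,h$ dies from $t$ if $h$ does and, in addition, either $g$ dies from $t$, or $t<i$ and $g\,\mathsf U\,h$ dies from $t+1$.

Suppose $\pi$ leads from $t$ to $j$ in $\Gamma_0\ldots\Gamma_{i-1}$ and $g$ dies from $j$. We claim that $[\pi]g$ dies from $t$. This is an induction on $\pi$, in which all cases but $\mathrm{skip}(\rho)$ are immediate from the list. In that case, put $h=g\wedge[\rho]\bot$. Both $g$ and $h$ die from $j$. By the induction hypothesis, $h$ also dies from each of $t,\ldots,j-1$. Applying the last rule backwards from $j$ proves the claim.

Now assume that the algorithm has rewarded correctly before stage $i$. If $\Gamma(i)\in B$ and \$ is set false at $i$, the claim shows that a conjunct of (3) dies from 0. So the algorithm pays. On the other hand, $f$ holds on $\Gamma$ when exactly the prefixes in $B$ are rewarded. Progression preserves truth, so the correct value of \$ at $i$ cannot produce $\bot$. Hence the algorithm does not pay when $\Gamma(i)\notin B$, and it never aborts. □

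### Theorem 3

**Proof:** Given an LTLf formula, take decomposition (1) of its mirror image. The original formula holds on $w_0\ldots w_m$ iff, for some $q$, we have $w_m\ldots w_1\in L_*(\mathbf 0,q)$ and $w_0\in A_q$. This is expressed in PLTL by
$$\bigvee_q\langle\pi_q\rangle(A_q\wedge\neg\ominus\top),$$
which has depth $O(n^6)$. Mirroring both formulae gives the translation from PLTL to LTLf.

Now let $f$ be a \$FLTL formula. If it fails on some $(\Gamma,\emptyset)$, output $\top$. Otherwise, call a type *realisable* if it is the type of stage 0 in some $(\Delta,\emptyset)$. For each realisable $\tau$, translate the subformulae $g$ of $f$ into LTLf formulae $g^\tau$. Ordinary literals and Boolean connectives are unchanged, and:

- $\$^\tau=\bigcirc\top$;
- $(\bigcirc g)^\tau$ is $\neg\bigcirc\neg g^\tau$ if $g\in\tau$, and $\bigcirc g^\tau$ otherwise;
- $(g\,\mathsf U\,h)^\tau$ is $\neg(\neg h^\tau\,\mathsf U^s(\neg g^\tau\wedge\neg h^\tau))$ if $g\,\mathsf U\,h\in\tau$, and $g^\tau\,\mathsf U^s\,h^\tau$ otherwise.

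If $\Delta$ realises $\tau$, then $g^\tau$ holds at a stage of $w$ iff $g$ holds at that stage of $(w\Delta,\{|w|-1\})$. Indeed, both sets of truth values obey the same backward recurrence from $\tau$.

By Proposition 1(b), $B_f$ is the union of the behaviours of the formulae $\neg f^\tau$. There are at most $2^n$ of them, each of size $O(n)$. Translate each into PLTL and take their disjunction. The initial case distinction and realisability are instances of LTL satisfiability, so the construction is effective. If $f$ is reward-normal, the choice of $\Delta$ is immaterial and any one $\neg f^\tau$ represents $B_f$. □

### Theorem 4

**Proof:** Definition 1 immediately implies the three conditions. Conversely, conditions 1 and 3 and Proposition 1(b) show that $\Gamma(i)\in B_f$ iff $f$ fails on $(\Gamma,\{i\})$. If $E$ contains such an $i$, then $f$ fails on $(\Gamma,E)$ by Proposition 1(a). If it contains none, conditions 1 and 2 show that $f$ holds for every finite subset of $E$. It then holds for $E$, again by Proposition 1(a).

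LTL satisfiability and validity are in PSPACE (Sistla & Clarke, 1985). Condition 1 is the validity of $f[\top/\$]$. With fresh propositions $a$ and $b$, condition 2 is the validity of
$$f[a/\$]\wedge f[b/\$]\to f[(a\wedge b)/\$].$$
To refute condition 3, guess two types and check that both are realisable. Then guess a nonempty sequence from right to left, updating both types and withholding the reward only at the first state guessed. Accept if the types disagree on $f$. This uses polynomial space, so Savitch's theorem gives the upper bound.

For hardness, conditions 1–3 show that a \$-free formula is reward-normal iff it is valid. Given a polynomial-space deterministic machine and its input, encode one configuration per state. Let $\mathit{init}$ and $\mathit{acc}$ be propositional descriptions of the initial and accepting configurations. Let $\mathit{step}$ describe a transition, as a Boolean combination of literals at the current and next stages. All three have polynomial length. With negations pushed inwards,
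$$\neg\mathit{init}\vee\big(\neg\mathit{acc}\;\mathsf U\;(\neg\mathit{acc}\wedge\neg\mathit{step})\big)$$
is a \$-free formula, and it is valid iff the machine does not accept. □

### Theorem 5

**Proof:** (a) The PLTL formula
$$\bigwedge_{i=1}^n\big(p_i\leftrightarrow\top\,\mathsf S\,(p_i\wedge\neg\ominus\top)\big)$$
rewards the states equal to the initial one. Let $f$ be a reward-normal counterpart. Consider $s\Delta$, where $\Delta$ begins by listing all $2^n$ states. For $X\subseteq S$, withhold the reward exactly at the members of $X$ in that list. Then $f$ holds iff $s\notin X$. The type of stage 1 is independent of $s$, and together with $s$ it determines the truth of $f$. It therefore determines $X$. So there are at least $2^{2^n}$ types, and at least $2^n$ subformulae.

(b) Take a further proposition $c$, abbreviate $\neg c\,\mathsf U\,(c\wedge g)$ to $N(g)$, and consider
$$\Box\Big(c\vee N(\$)\vee\bigvee_{i=1}^n\big((p_i\wedge N(\neg p_i))\vee(\neg p_i\wedge N(p_i))\big)\Big).$$
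This holds iff a reward is paid at each $c$-stage that agrees on $p_1,\ldots,p_n$ with some stage in the maximal $c$-free stretch immediately before it. It is therefore reward-normal.

For a set $X$ of valuations of the $p_i$, let $w_X$ list them with $c$ false. Appending a valuation with $c$ true gives a rewarded sequence iff that valuation lies in $X$. Hence the cascade of any PLTL counterpart has a different setting after each $w_X$. Its height is at least $2^n$. □

### Theorem 6

**Proof:** *The LTLf formula.* Let $x_1,\ldots,x_d$ be the bits of the rank, most significant first. We define formulae $W_r$ and $R_r$. They say that the first $r$ bits are lexicographically at least, respectively greater than, those of every later stage. Put $W_0=\top$, $R_0=\neg\bigcirc\top$, and
$$\begin{aligned}
\lambda_r&=\neg R_r\wedge\bigcirc\big(\neg R_r\,\mathsf U^s(W_r\wedge x_{r+1})\big),\\
W_{r+1}&=W_r\wedge(x_{r+1}\vee\neg\lambda_r),\\
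R_{r+1}&=R_r\vee(W_r\wedge x_{r+1}\wedge\neg\lambda_r).
\end{aligned}$$
Suppose $W_r$ holds at $t$. The later stages with the same first $r$ bits are exactly the $W_r$-stages $t'>t$ for which $[t,t')$ contains no $R_r$-stage. So $\lambda_r$ says that one of them has next bit 1, and the recurrences are correct.

Thus $R_d$ identifies the records. The behaviour $C_d$ says that no stage satisfies
$$R_d\wedge\neg\mathit{label}\wedge\bigcirc\big(\neg R_d\,\mathsf U^s(R_d\wedge\mathit{tag})\big),$$
or the same formula with $\mathit{label}$ and $\mathit{tag}$ both negated. This takes $O(d)$ distinct subformulae.

*A test sequence.* Let $f$ be reward-normal, of length $m$, with $B_f=C_d$. Put $N=2^d$. A finite sequence $x$, with its withheld stages specified, acts on sets of subformulae: $x(\tau)$ is the type at its start when $\tau$ is the type just after it. Unless stated otherwise, no stage is withheld.

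This action is that of a cascade, say of height $k$, so $x^k$ and $x^{k+1}$ act alike. To see this, suppose the levels below $r$ evolve identically in two successive copies of $x$. Level $r$ then undergoes the same map in both, either the identity or a constant, and so ends both with the same value. The assertion follows by induction on $r$.

It follows that, for any nonempty finite set of sequences, there is a nonempty product $z$ of them such that
$$zxz\text{ acts as }z\quad\text{for every, possibly empty, product }x. \tag{4}$$
Indeed, choose $z$ to act idempotently with smallest possible image. Then $zxz$ permutes that image, since otherwise its idempotent power would have a smaller one. As its $k$-th and $(k+1)$-th powers agree, the permutation is the identity.

Let $T_{-1}$ be empty. For $0\le j<N$, define the four *blocks*
$$Y_j(a,b)=(j,a,b)\,T_{j-1},$$
where $(j,a,b)$ is the state of rank $j$, tag $a$ and label $b$. Choose $z_j$ satisfying (4) for these blocks, and put
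$$V_j=z_j\,Y_j(0,0)\,z_j\,Y_j(0,1)\,z_j\,Y_j(1,0)\,z_j\,Y_j(1,1)\,z_j,\qquad T_j=V_j^{\,m+2}.$$
Note that $V_j$ acts as $z_j$. Fix an infinite $\Gamma$ beginning with $T_{N-1}$.

For each $\alpha=(\alpha_0,\ldots,\alpha_{N-2})\in\{0,1\}^{N-1}$, put $\alpha_{-1}=\alpha_{N-1}=0$ and select nested occurrences $T_j^\alpha$ as follows. The outermost is the initial $T_{N-1}$. Inside $T_j^\alpha$, take copy number $m+1$ of $V_j$ and select its displayed block $Y_j(\alpha_j,\alpha_{j-1})$. The tail of that block is $T_{j-1}^\alpha$.

Let $p_\alpha$ be the stage of the selected block of rank 0. The records of $\Gamma(p_\alpha)$ are precisely the first stages of the selected blocks. Hence $\Gamma(p_\alpha)\in C_d$.

If nothing is withheld after $T_j^\alpha$, the type $\tau_j$ just after it is independent of $\alpha$. This is clear for $j=N-1$. By (4), the part of $T_j^\alpha$ following the selected block acts as $z_j$, so $\tau_{j-1}=z_j(\tau_j)$.

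*Trails.* Let $E=\{i\mid\Gamma(i)\notin C_d\}$. By reward-normality, $f$ holds on $(\Gamma,E)$ and fails on $(\Gamma,\{p_\alpha\})$. Starting from $(f,0)$, we build a *trail* of pairs $(g,t)$. Here $g$ is a node of the syntax tree that holds at $t$ under $E$ but fails there under $\{p_\alpha\}$.

- At a conjunction or disjunction, move to an argument with the same property.
- At $\bigcirc g$, move to $(g,t+1)$.
- At $g\,\mathsf U\,h$, the expansion $h\vee(g\wedge\bigcirc(g\,\mathsf U\,h))$ shows that one of $(h,t)$, $(g,t)$ and $(g\,\mathsf U\,h,t+1)$ has the property. Take the first that does.

The last option is taken only when $g$ holds at $t$ under $\{p_\alpha\}$. Since $g\,\mathsf U\,h$ fails, this cannot go on forever. The trail therefore ends at a literal, which must be an occurrence $o_\alpha$ of \$ at stage $p_\alpha$.

The trail visits every node on the branch to $o_\alpha$ and every stage up to $p_\alpha$. It changes node fewer than $m$ times. Hence, for each $j$, it stays at a single node $g_j^\alpha$ throughout one of the first $m$ copies of $V_j$ in $T_j^\alpha$. Under $\{p_\alpha\}$, that node fails at every stage of that copy.

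*Different trails end at different occurrences.* Suppose $o_\alpha=o_\beta$ and $\alpha_j\ne\beta_j$. The nodes $g_j^\alpha$ and $g_j^\beta$ lie on one branch. By symmetry, assume that $g=g_j^\beta$ is at or below $g_j^\alpha$. The trail of $\alpha$ then visits $g$ at some stage $t$ within the first $m+1$ copies of $V_j$ in $T_j^\alpha$. So $g$ holds at $t$ under $E$.

Let $p$ be the stage in the *last* copy of $V_j$ in $T_j^\alpha$ whose offset equals that of $p_\beta$ in its own copy. The sequence $\Gamma(p)$ has consecutive records of ranks $j+1$ and $j$, with label $\alpha_j$ and tag $\beta_j$ respectively. Hence $p\in E$.

Let $\widehat V$ be $V_j$ with the reward withheld at that offset, and put $\sigma=\widehat V(\tau_j)$. Since $\widehat V$ begins and ends with a fully rewarded $z_j$, (4) gives
$$\widehat V(V_j(\tau_j))=\sigma,\qquad V_j(\sigma)=\sigma.$$
Consider the first $m$ copies of $V_j$ in $T_j^\beta$ under $\{p_\beta\}$, and the first $m+1$ copies in $T_j^\alpha$ under $\{p\}$. By these equations, each is followed by the type $\sigma$. They therefore all carry the same sequence of types.

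The node $g$ fails throughout one of the former copies, so it fails at $t$ under $\{p\}$. By Proposition 1(a), it also fails at $t$ under $E$, a contradiction. The $2^{N-1}$ occurrences $o_\alpha$ are therefore distinct. □
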